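# One Potential Suffices: A Short Analysis of Sequential and Distributed Kernel Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** SQUEAK and its distributed version DISQUEAK, due to Calandriello, Lazaric and Valko, compress a kernel dataset in one pass into a spectrally accurate dictionary whose size is governed by the effective dimension. The current dictionary determines the next sampling probabilities, so the samples are dependent. Earlier analyses handle this with the matrix Freedman inequality, a comparison with auxiliary independent variables, and a second matrix inequality for the quadratic variation. We prove the guarantees of both algorithms without these three ingredients. Each coin toss changes a single weight and preserves its mean, so a potential that is concave in each weight separately cannot increase in expectation. One such potential controls both accuracy and size. The proof is self-contained and uses only linear algebra, calculus, and the inequalities of Jensen and Markov.

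## 1 Introduction

Kernel methods on $n$ points work with an $n\times n$ matrix, which is often too large to store. Sampling by ridge leverage scores (RLS) replaces the data with a small weighted dictionary [3], but the exact scores depend on the whole matrix. SQUEAK [1, 2] estimates them from the dictionary it already holds and thins that dictionary whenever a point arrives. DISQUEAK does the same while merging dictionaries along a tree. The main theorem of [1, 2] says that every dictionary produced in this way is accurate and small, however many times it has been thinned.

The obstacle is the feedback between samples and probabilities, which already arises in the streaming sparsifier of Kelner and Levin [4]. Calandriello et al. write the error as a matrix martingale and apply Freedman's inequality. The worst-case quadratic variation is too large, so they dominate the running maxima of the weights by independent variables and apply a matrix Bernstein inequality. A further dominance argument bounds the size. The simplest earlier treatment of this feedback that we know is the resparsification game of Pachocki [5] and Kyng, Pachocki, Peng and Sachdeva [6]. It obtains the independent variables from an exponential coupling, but keeps the two layers: matrix Chernoff for the quadratic variation, then matrix Freedman for the error.

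In this paper we bound the exponential moment of the error directly, and the quadratic variation never appears. Our potential is the expression behind Tropp's matrix Chernoff bound [7], viewed as a function of the sampling probabilities. The idea of using its concavity to analyze a dependent process is due to Harvey and Olver [8]. They studied pipage rounding, which moves two coordinates at once and required a new variant of Lieb's concavity theorem [9]. Our observation is that SQUEAK, suitably rescaled, is a martingale in the unit cube that moves *one* coordinate at a time. The concavity needed for such moves takes a few lines to prove.

## 2 Preliminaries

**Setting and kernels.** Fix a regularization $\gamma>0$ and $n$ points with feature vectors $\phi_1,\dots,\phi_n$. We identify their span with $\mathbb R^r$, where $r\le n$. A zero vector contributes nothing and is discarded on arrival, so we assume there is none. For $\mathcal D\subseteq[n]$, let $\Phi_{\mathcal D}$ have columns $(\phi_i)_{i\in\mathcal D}$, and put
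$$K_{\mathcal D}=\Phi_{\mathcal D}^\top\Phi_{\mathcal D},\qquad A_{\mathcal D}=\Phi_{\mathcal D}\Phi_{\mathcal D}^\top,\qquad P_{\mathcal D}=K_{\mathcal D}(K_{\mathcal D}+\gamma I)^{-1}.$$
A subscript $t$ stands for $\mathcal D=[t]$. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. Inversion reverses this order on positive definite matrices. The map $\operatorname{Tr}\exp$ preserves it, since each ordered eigenvalue does.

**Reconstruction guarantees.** Fix an integer $\bar q\ge1$. A dictionary $\mathcal I$ on $\mathcal D$ gives each $i\in\mathcal D$ a probability $\tilde p_i\in(0,1]$ and a number of copies $q_i\in\{0,\dots,\bar q\}$. Only points with $q_i>0$ are stored. Its size, weights and selection matrix are
$$|\mathcal I|=\sum_i q_i,\qquad w_i=\frac{q_i}{\bar q\,\tilde p_i},\qquad S=\operatorname{Diag}(\sqrt{w_i}).$$

**Definition 1.** The dictionary is *$\varepsilon$-accurate* if $\|P_{\mathcal D}-\tilde P_{\mathcal D}\|\le\varepsilon$, where $\tilde P_{\mathcal D}=P_{\mathcal D}^{1/2}SS^\top P_{\mathcal D}^{1/2}$.

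Let $G$ have columns $\psi_i=(A_{\mathcal D}+\gamma I)^{-1/2}\phi_i$ for $i\in\mathcal D$. Then $GG^\top\preceq I$ and $G^\top G=P_{\mathcal D}$. By polar decomposition, $G=UP_{\mathcal D}^{1/2}$ with $U$ isometric on the range of $P_{\mathcal D}$. Hence
$$\|P_{\mathcal D}-\tilde P_{\mathcal D}\|=\Big\|\sum_{i\in\mathcal D}(w_i-1)\psi_i\psi_i^\top\Big\|,\tag{1}$$
and $\varepsilon$-accuracy is equivalent to
$$\pm\Big(\sum_{i\in\mathcal D}w_i\phi_i\phi_i^\top-A_{\mathcal D}\Big)\preceq\varepsilon(A_{\mathcal D}+\gamma I).\tag{2}$$

**Ridge leverage scores and effective dimension.** These are defined by
$$\tau_{\mathcal D,i}=[P_{\mathcal D}]_{ii}=\|\psi_i\|^2=\phi_i^\top(A_{\mathcal D}+\gamma I)^{-1}\phi_i\in(0,1),$$
$$d_{\rm eff}(\gamma)_{\mathcal D}=\sum_{i\in\mathcal D}\tau_{\mathcal D,i}=\operatorname{Tr}\big(I-\gamma(A_{\mathcal D}+\gamma I)^{-1}\big).$$
If $i\in\mathcal D'\subseteq\mathcal D$, then $A_{\mathcal D'}\preceq A_{\mathcal D}$, and so
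$$\tau_{\mathcal D',i}\ge\tau_{\mathcal D,i},\qquad d_{\rm eff}(\gamma)_{\mathcal D'}\le d_{\rm eff}(\gamma)_{\mathcal D}.\tag{3}$$

## 3 Sequential sampling

We follow the formulation in [2]. Both algorithms repeat one operation, which has a parameter $\kappa\in\{1,2\}$ with $\kappa\varepsilon<1$.

> **Update$_\kappa$.** The input is a dictionary on $\mathcal D$, with $\bar A=\sum_i w_i\phi_i\phi_i^\top$.
>
> 1. For every stored point $i$, compute
> $$\tilde\tau_i=(1-\kappa\varepsilon)\,\phi_i^\top(\bar A+\gamma I)^{-1}\phi_i,\qquad \tilde p_i'=\min\{\tilde\tau_i,\tilde p_i\}.$$
> 2. Keep each copy of $i$ independently with probability $\tilde p_i'/\tilde p_i$. Then replace $\tilde p_i$ by $\tilde p_i'$.

By the Woodbury identity,
$$\tilde\tau_i=\frac{1-\kappa\varepsilon}{\gamma}\Big(k_{ii}-k_i^\top S(S^\top K_{\mathcal D}S+\gamma I)^{-1}S^\top k_i\Big),$$
where $k_i$ is column $i$ of $K_{\mathcal D}$. The cases $\kappa=1,2$ are thus the estimators (3) and (4) of [2], and they involve only stored points.

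> **SQUEAK.** Start from the empty dictionary $\mathcal I_0$. For $t=1,\dots,n$, add point $t$ to $\mathcal I_{t-1}$ with $\tilde p_t=1$ and $q_t=\bar q$, and apply Update$_1$ to obtain $\mathcal I_t$.

**Estimating RLS.** Call a dictionary *exact* if all its weights equal 1, as for a newly added point. Let $\alpha_\kappa=(1+\kappa\varepsilon)/(1-\kappa\varepsilon)$. The following estimate comes from [1, 2], and we include its proof.

**Lemma 1.** *Suppose the input of Update$_\kappa$ is a union of $\varepsilon$-accurate dictionaries on disjoint sets, at most $\kappa$ of which are not exact. Then $\tau_{\mathcal D,i}/\alpha_\kappa\le\tilde\tau_i\le\tau_{\mathcal D,i}$.*

*Proof.* Summing (2) over the parts that are not exact gives $\pm(\bar A-A_{\mathcal D})\preceq\kappa\varepsilon(A_{\mathcal D}+\gamma I)$. Therefore
$$(1-\kappa\varepsilon)(A_{\mathcal D}+\gamma I)\preceq\bar A+\gamma I\preceq(1+\kappa\varepsilon)(A_{\mathcal D}+\gamma I).$$
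Invert, and evaluate the quadratic forms at $\phi_i$. ∎

From now on $0<\delta<1$ and $L=\log(4n^2/\delta)$.

**Theorem 1.** *Let $\gamma>0$, $0<\varepsilon<1$ and $\alpha=\frac{1+\varepsilon}{1-\varepsilon}$. Run SQUEAK with $\bar q\ge3\alpha L/\varepsilon^2$. With probability at least $1-\delta$, simultaneously for all $t\in[n]$,*

1. $\|P_t-\tilde P_t\|\le\varepsilon$;
2. $|\mathcal I_t|\le2\bar q\,d_{\rm eff}(\gamma)_t+\alpha L$.

*In particular, $|\mathcal I_t|\le3\bar q\,d_{\rm eff}(\gamma)_t$ if $d_{\rm eff}(\gamma)_t\ge\varepsilon^2/3$, and $\max_t|\mathcal I_t|\le3\bar q\,d_{\rm eff}(\gamma)_n$ if $d_{\rm eff}(\gamma)_n\ge\varepsilon^2/3$.*

The last sentence follows from $\alpha L\le\bar q\varepsilon^2/3$ and (3). The theorem in [1] assumes $\gamma>1$ and takes $\bar q=39\alpha\log(2n/\delta)/\varepsilon^2$. Here any $\gamma>0$ is allowed, and 39 can be replaced by 6, since $L\le2\log(2n/\delta)$.

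**The additive term.** The size bound is stated in [1, 2] without the term $\alpha L$. This term matters only if $d_{\rm eff}(\gamma)_t<\varepsilon^2/3$, in which case $\|P_t\|<\varepsilon$ and even the empty dictionary is accurate. In that degenerate regime some correction is necessary, because no bound of the form $C\bar q\,d_{\rm eff}$ holds for all data and all $\delta$.

To see this, fix $C\ge1$, take $n=1$, and scale $\phi_1$ so that $\tau_{1,1}=1/(2C\bar q)$. The bound would force $\mathcal I_1$ to be empty. But each of the $\bar q$ copies survives with probability $(1-\varepsilon)\tau_{1,1}$. So $\mathcal I_1$ is nonempty with probability at least $1-e^{-(1-\varepsilon)/(2C)}$, however small $\delta$ is.

## 4 Distributed sampling

> **DISQUEAK.** Split the data into $k$ nonempty parts and run SQUEAK on each, with common parameters $\gamma,\varepsilon,\bar q$. Place the results at the leaves of a binary merge tree. At each internal node, apply Update$_2$ to the union of the two children's dictionaries.

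The data, the partition and the tree are arbitrary. As is implicit in the original analysis, they do not depend on the algorithm's coins. A subscript $v$ refers to the set $\mathcal D_v$ of all points below node $v$.

**Theorem 2.** *Let $\gamma>0$, $0<\varepsilon<1/2$ and $\alpha=\frac{1+2\varepsilon}{1-2\varepsilon}$. Run DISQUEAK with $\bar q\ge3\alpha L/\varepsilon^2$. With probability at least $1-\delta$, simultaneously for all nodes $v$ of the merge tree,*

1. $\|P_v-\tilde P_v\|\le\varepsilon$;
2. $|\mathcal I_v|\le2\bar q\,d_{\rm eff}(\gamma)_v+\alpha L\le3\bar q\max\{d_{\rm eff}(\gamma)_v,\ \varepsilon^2/3\}$.

The range $\varepsilon<1/2$ is exactly the one in which the merge estimator is positive. An update takes time cubic in the number of stored points, so the time and space bounds of [1, 2] follow from the size bounds as they do there.

## 5 Proof of Theorems 1 and 2

### 5.1 A potential that is concave in each coordinate

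The first lemma is a rank-one case of Lieb's theorem [9]. This case can be checked by differentiating twice.

**Lemma 2.** *For a symmetric matrix $H$ and a unit vector $u$, the function $y\mapsto\operatorname{Tr}\exp\big(H+(\log y)\,uu^\top\big)$ is concave on $(0,\infty)$.*

*Proof.* Put $B=H+tuu^\top$ and $g(t)=\operatorname{Tr}e^B$. The derivative of the matrix exponential is $\frac{d}{dt}e^B=\int_0^1e^{sB}uu^\top e^{(1-s)B}\,ds$, so
$$g'(t)=u^\top e^Bu,\qquad g''(t)=\int_0^1(u^\top e^{sB}u)\,(u^\top e^{(1-s)B}u)\,ds.$$
Since $\|u\|=1$, Jensen's inequality in an eigenbasis of $B$ gives $u^\top e^{sB}u\le(u^\top e^Bu)^s$ for $s\in[0,1]$. Thus $g''\le g'$, and the second derivative of $g(\log y)$ is $(g''-g')(\log y)/y^2\le0$. ∎

**Lemma 3.** *Let $(u_c)_{c\in\mathcal C}$ be finitely many unit vectors, and put $M(x)=\sum_cx_cu_cu_c^\top$. Let $x(0),\dots,x(N)$ be a martingale in $[0,1]^{\mathcal C}$ with $x(0)$ deterministic. Suppose each step changes at most one coordinate, whose index is determined by the past. Then for every $\theta\in\mathbb R$,*
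$$\mathbb E\operatorname{Tr}\exp\big(\theta M(x(N))-\theta M(x(0))\big)\le\operatorname{Tr}\exp\big((e^\theta-1-\theta)M(x(0))\big).\tag{4}$$

*Proof.* For $a\in[0,1]$ let $\ell(a)=\log\big(1+(e^\theta-1)a\big)$. Then
$$\theta a\le\ell(a)\le(e^\theta-1)a.\tag{5}$$
The left inequality holds because $\ell$ is concave with $\ell(0)=0$ and $\ell(1)=\theta$. The right one is $\log(1+b)\le b$. Define the potential
$$F(x)=\operatorname{Tr}\exp\Big(\sum_c\ell(x_c)\,u_cu_c^\top-\theta M(x(0))\Big).$$
Since $1+(e^\theta-1)x_c$ is positive and affine in $x_c$, Lemma 2 shows that $F$ is concave in each coordinate separately. Conditional Jensen at each step gives $\mathbb EF(x(N))\le F(x(0))$. By (5) and the monotonicity of $\operatorname{Tr}\exp$, the left side of (4) is at most $\mathbb EF(x(N))$, and the right side is at least $F(x(0))$. ∎

### 5.2 Applying the potential to the algorithms

SQUEAK performs $n$ updates, and DISQUEAK performs $n+k-1\le2n-1$. We prove both conclusions for the output of every update. In either theorem, $\alpha\ge\alpha_\kappa$ for each $\kappa$ that the algorithm uses. Put $m=\bar q/\alpha$, so that $m\varepsilon^2/3\ge L$.

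**Step 1: clip the estimates.** For the analysis, consider a *clipped run*. In it, an update on a set $\mathcal D$ replaces $\tilde\tau_i$ by the nearest point of $[\tau_{\mathcal D,i}/\alpha,\ \tau_{\mathcal D,i}]$ before computing $\tilde p'_i$. Drive the true run and the clipped run with the same independent uniform variables, one for each update and copy.

If every output of the clipped run is $\varepsilon$-accurate, the two runs coincide. Indeed, if they agree before an update, Lemma 1 shows that clipping has no effect there, so they agree after it. It therefore suffices to prove the theorems for the clipped run.

**Step 2: rescale to the unit cube.** Fix an update, acting on a set $\mathcal D$ and with output $\mathcal I$. Write $\tau_i=\tau_{\mathcal D,i}$ and $d=d_{\rm eff}(\gamma)_{\mathcal D}$, and take $\psi_i$ as in Section 2. Carry out this update and all those leading to it in a fixed order, with inputs produced before they are used. Within each update, first compute the new probabilities and then process the copies one at a time. Processing a copy that is already deleted does nothing, so the total number $N$ of steps is deterministic.

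Give each copy $c=(i,j)\in\mathcal D\times[\bar q]$ a survival indicator $z_c$ and a label $p_c$. Both start at 1, including for points not yet read. When a surviving copy is processed with new probability $p'\le p_c$, it is kept with probability $p'/p_c$ and its label becomes $p'$. Set
$$x_c=\frac{\tau_i}{\alpha}\cdot\frac{z_c}{p_c},\qquad u_c=\frac{\psi_i}{\sqrt{\tau_i}}.$$
The $u_c$ are unit vectors, and the other hypotheses of Lemma 3 hold:

- The initial value $x_c(0)=\tau_i/\alpha$ is deterministic.
- A step changes only the coordinate of the copy being processed. It preserves the conditional mean, because $p'$ is determined by the past and $\frac{p'}{p_c}\cdot\frac1{p'}=\frac1{p_c}$.
- Every label is either 1 or a clipped estimate on some $\mathcal D'\subseteq\mathcal D$. By (3) it is at least $\tau_i/\alpha$, so $0\le x_c\le1$.

Summing over copies, with $w_i$ the weights of $\mathcal I$, we obtain
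$$M(x(0))=m\sum_i\psi_i\psi_i^\top\preceq mI,\qquad M(x(N))=m\sum_iw_i\psi_i\psi_i^\top.\tag{6}$$

**Step 3: accuracy.** Suppose $\mathcal I$ is not $\varepsilon$-accurate. By (1) and (6), $M(x(N))-M(x(0))$ has an eigenvalue of absolute value greater than $m\varepsilon$. For one of the two values $\theta=\pm2\varepsilon/3$, the trace on the left of (4) then exceeds $e^{2m\varepsilon^2/3}$.

For $|\theta|\le1$ we have $0\le e^\theta-1-\theta\le(e-2)\theta^2\le\frac34\theta^2$. So for both values of $\theta$, the right side of (4) is at most $re^{m\varepsilon^2/3}$. Markov's inequality gives
$$\mathbb P(\mathcal I\text{ is not }\varepsilon\text{-accurate})\le2re^{-m\varepsilon^2/3}\le2ne^{-L}.$$

**Step 4: size.** A copy that survives the last update has $p_c\le\tau_i$, and hence $x_c(N)\ge1/\alpha$. Thus $|\mathcal I|\le\alpha\sum_cx_c(N)$, while $\sum_cx_c(0)=md$. Apply Lemma 3 to the same martingale in dimension one, with every $u_c=1$ and $\theta=1$:
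$$\mathbb E\,e^{|\mathcal I|/\alpha}\le\mathbb E\exp\Big(\sum_cx_c(N)\Big)\le e^{(e-1)md}\le e^{2md}.$$
Markov's inequality gives $\mathbb P\big(|\mathcal I|>2\bar qd+\alpha L\big)\le e^{-L}$.

A union bound over the updates now bounds the total failure probability by $(2n-1)(2n+1)e^{-L}<\delta$. This proves Theorems 1 and 2. ∎

## 6 Comparison

| Analysis | Matrix tail inequalities invoked | Bound on quadratic variation | Auxiliary independent variables |
|---|---|---|---|
| Calandriello et al. [1, 2] | Freedman, Bernstein | needed | by stochastic dominance |
| Pachocki [5], Kyng et al. [6] | Freedman, Chernoff | needed | by exponential coupling |
| This paper | none | not needed | none |

The standard proofs of the inequalities in the first two rows use Lieb's theorem. Section 5.1 replaces those inequalities together with the arguments that connect them.

The result in the second row concerns accuracy in an abstract game, and it also follows from Lemma 3. In that game $\sum_ia_ia_i^\top=I_r$ and all weights start at 1. An adversary repeatedly picks $i$ and $p\in(0,1]$ with $(w_i/p)\|a_i\|^2\le1/m$. Then $w_i$ becomes $w_i/p$ with probability $p$, and 0 otherwise. Take $x_i=mw_i\|a_i\|^2$ and $u_i=a_i/\|a_i\|$ for the indices with $0<m\|a_i\|^2\le1$, since the other terms never change. Freeze the game once the error exceeds $\varepsilon$. The calculation of Step 3 bounds the probability that this ever happens by $2re^{-m\varepsilon^2/3}$, for any number of moves. This recovers Theorem 3.1 of [6].

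Online row sampling [10] is a related problem in which each row is kept or discarded once, so there is no repeated thinning. Goranci et al. [11] recently extended its analysis to adaptively chosen streams, using a Freedman-type inequality. Our theorems, like those of [1, 2], concern data fixed in advance.

## 7 Conclusions

The analysis of SQUEAK and DISQUEAK rests on three facts: the weights of the copies are martingales, they move one at a time, and the leverage scores give them deterministic upper bounds. Under these conditions the Chernoff estimate (4) for independent sampling holds unchanged. The estimator enters only through the conclusion of Lemma 1, so the proof applies to any estimator that returns $\alpha$-approximate scores from accurate inputs.
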